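# The Arithmetic Cost of a BFGS Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order, how much arithmetic is needed to produce the search directions of the BFGS method in $n$ variables. We assume exact real arithmetic, and that each direction is due before the next gradient is known. The cheapest implementation considered by Byrd, Schnabel, and Shultz uses about $2n^2$ multiplications and $2n^2$ additions per iteration. First we show that, from iteration $n$ on, every implementation needs $n^2/4$ multiplications, $n^2/2$ additions, and $n^2$ operations in all at each iteration, up to terms of order $n$. Then we show that a dense symmetric matrix, once prepared, can be multiplied by a vector in $n^2+o(n^2)$ operations, half the usual number. Finally we use this product to attain every pair of leading coefficients that the lower bounds permit. The answer is the same when each iteration also incorporates up to $n^{3/5}$ columns of the Hessian by a multiple BFGS update.

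## 1. Introduction

This paper concerns the linear algebra performed by quasi-Newton methods for the problem

$$\min_{x\in\mathbf R^n} f(x). \tag{1.1}$$

Each iteration of the BFGS method receives a gradient, revises a Hessian approximation, and returns a search direction. Byrd, Schnabel, and Shultz [1988], referred to below as BSS, compare four ways of organizing this work. Their best one updates the unfactored inverse, using $2n^2+O(n)$ multiplications and as many additions. They also develop a partial Hessian method, which incorporates $q$ columns of $\nabla^2 f$ at each iteration. Applying its update formula directly takes on the order of $qn^2$ operations.

We ask how far these counts can be lowered by any reorganization that produces the same directions in exact arithmetic. Divisions are counted as multiplications, and subtractions as additions. In the model of Section 2.1 the answer is as follows.

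**Theorem 1.1.** Let $0\le q\le n^{3/5}$, where $q=0$ is the BFGS method. There are implementations that, after an initial setup, use at most $(\mu+o(1))n^2$ multiplications and $(\alpha+o(1))n^2$ additions at every iteration, as $n\to\infty$, if and only if

$$\mu\ge\tfrac14,\qquad \alpha\ge\tfrac12,\qquad \mu+\alpha\ge1. \tag{1.2}$$

Thus the total count of BSS for the BFGS method can be improved asymptotically by a factor of exactly four, and their multiplication count by a factor of exactly eight. One implementation achieves both. In the stated range of $q$, the Hessian columns add nothing to the leading term.

In Section 2 we prove the lower bounds. The technique is the parameter counting of Motzkin [1955] and Belaga [1958], which Winograd [1970] applied to matrix-vector products. Frandsen, Hansen, and Miltersen [2001] give lower bounds for other algebraic problems whose data arrive over time. What has to be shown here is that the BFGS iteration accumulates about $n^2/2$ independent parameters, and that each direction depends on nearly all of them.

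Section 3 contains the principal new construction. The ordinary product of a symmetric matrix and a vector takes about $2n^2$ operations, the same as for an unsymmetric matrix. The methods of Winograd [1968] and of Solomonik and Demmel [2021] halve the multiplications, but their totals are still $2n^2$ when work on the matrix alone is not charged. We know of no earlier method with a smaller leading coefficient for arbitrary real symmetric matrices. We reduce the total to $n^2+o(n^2)$, which is optimal.

In Section 4 we combine this product with known techniques for postponing low rank updates, and complete the proof of Theorem 1.1. Section 5 gives a summary and some open questions.

## 2. Lower Bounds for the Linear Algebra Calculations

### 2.1 The Calculations and Their Cost

Let $H_k$ be the inverse of the Hessian approximation $B_k$. If $U$ and $Z$ are $n\times w$ matrices with $U^TZ$ symmetric and nonsingular, define

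$$\Phi(H;U,Z)=V^THV+U(U^TZ)^{-1}U^T,\qquad V=I-Z(U^TZ)^{-1}U^T. \tag{2.1}$$

For $w=1$ this is the inverse BFGS update. In general it is the inverse form of the multiple update (3.7a) of BSS. See Gao and Goldfarb [2018] and Liu, Chen, and Luo [2023] for later work on block updates.

Fix a real positive definite $H_0$, and matrices $U_k$ that each consist of $q$ distinct columns of the identity. A setup stage receives $g_0$ and returns $d_0=-H_0g_0$. The later stages are given in Algorithm 2.1. In an optimization run, $\lambda_k$ is the steplength, $g_{k+1}=\nabla f(x_{k+1})$, and $Z_k=\nabla^2f(x_{k+1})U_k$. We consider the case in which the complete multiple update is made, as it always is when $f$ is uniformly convex.

---

**Algorithm 2.1 -- The Linear Algebra of Stage $k$**

{ input }

receive $\lambda_k$, $g_{k+1}$, and $Z_k$, where $U_k^TZ_k$ is symmetric

{ quantities that define the output, and need not be formed }

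$s_k=\lambda_kd_k$, $\quad y_k=g_{k+1}-g_k$

$\bar H_{k+1}=\Phi(H_k;s_k,y_k)$

$H_{k+1}=\Phi(\bar H_{k+1};U_k,Z_k)$, or $H_{k+1}=\bar H_{k+1}$ if $q=0$

{ output }

return $d_{k+1}=-H_{k+1}g_{k+1}$

---

An *implementation* is a program that satisfies the following assumptions.

**Assumptions 2.1.**

(1) The program is a sequence of operations $+,-,\times,\div$, divided into stages. Each operand in stage $k$ is a real constant, an input received by that stage, or an earlier result.

(2) The inputs are regarded as independent indeterminates, apart from the symmetry of $U_k^TZ_k$. Stage $k$ produces the components of $d_{k+1}$ as rational functions of the inputs.

(3) Storage, copying, and indexing are free.

We write $M_k$ and $A_k$ for the numbers of multiplications and additions in stage $k$. The division into stages is forced by the application, since the next gradient is evaluated at a point that depends on the output. Nothing is assumed about how $H_k$ is represented. Programs with tests are treated in Section 2.3.

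Table 2.1 compares several implementations. The first three rows are from BSS. The next two result from using earlier matrix-vector products in the scheme of Section 4.

**Table 2.1 -- Coefficients of $n^2$ in the Cost of a BFGS Iteration**

| Implementation | Multiplications | Additions | Total |
|---|---|---|---|
| Factored inverse | 4 | 4 | 8 |
| Cholesky factor | 5/2 | 5/2 | 5 |
| Unfactored inverse | 2 | 2 | 4 |
| Postponed updates, ordinary product | 1 | 1 | 2 |
| Postponed updates, Winograd or Solomonik–Demmel product | 1/2 | 3/2 | 2 |
| Theorem 4.1, $\rho=0$ | 1/2 | 1/2 | 1 |
| Theorem 4.1, $\rho=1$ | 1/4 | 3/4 | 1 |
| Lower bounds, $k\ge n$ | 1/4 | 1/2 | 1 |

### 2.2 Counting Parameters

The transcendence degree of a set of rational functions is the largest number of them that are algebraically independent over $\mathbf R$. If they lie in a field generated over $\mathbf R$ by $t$ elements, it is at most $t$.

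The first two bounds in the next lemma are the arguments of Motzkin and Belaga (see Bürgisser, Clausen, and Shokrollahi [1997], Chapter 5). The third applies the same idea to the linearized program. We give the proof because we need a statement about the Jacobian of a nonlinear map.

**Lemma 2.1.** Let $F\supseteq\mathbf R$ be a field, and let $x=(x_1,\dots,x_n)$ be indeterminates over $F$. Suppose that a program, to which all elements of $F$ are available free, computes $\Psi\in F(x)^n$ with $M$ multiplications and $A$ additions. Let $D$ be the transcendence degree over $\mathbf R$ of the entries of the Jacobian $\Psi'(x)$. Then

$$2M\ge D-n,\qquad A\ge D-2n,\qquad M+A\ge 2D-2n. \tag{2.2}$$

**Proof.** For each bound we follow the program while enlarging a field $L$, which starts as $\mathbf R$.

For the first bound, we keep every value in the form $c+u$ with $c\in F$ and $u\in L(x)$. Inputs and constants have this form, and additions preserve it. At a multiplication we adjoin to $L$ the terms $c$ of both operands, so that the result is in $L(x)$. At the end, all entries of $\Psi'$ are in $L(x)$. Hence $D\le 2M+n$.

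For the second bound, we keep every value in the form $cu$ with $c\in F$ and $u\in L(x)$. Multiplications preserve this form. At an addition with $c_1\ne0$ we write

$$c_1u_1\pm c_2u_2=c_1\bigl(u_1\pm(c_2/c_1)u_2\bigr) \tag{2.3}$$

and adjoin $c_2/c_1$. If $c_1=0$, nothing is needed. After adjoining the factors $c$ of the $n$ outputs, we have $\Psi\in L(x)^n$. Hence $D\le A+2n$.

For the third bound, call a value active if it is some $x_i$ or is the result of an operation with an active operand. All other values are in $F$. Let $N_1$ and $N_2$ be the numbers of operations with exactly one and exactly two active operands. The active values, and their derivatives, lie in the field generated by $x$ and the inactive operands of the $N_1$ operations of the first kind. Hence $D\le N_1+n$.

Next we keep the gradient of every active value in the form $cu$, where now $c\in F(x)$, $u\in L^n$, and $L\subseteq F(x)$. The gradient of $x_i$ has this form. An operation with one active operand multiplies its gradient by a scalar. An operation with two forms a linear combination of their gradients, and (2.3) shows that adjoining one element suffices. After adjoining the factors $c$ of the outputs, all entries of $\Psi'$ are in $L$. Hence $D\le N_2+n$. Since $M+A\ge N_1+N_2$, the third bound follows. □

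We now count the parameters in $H_k$. Since unit steps are the usual case in practice, we also consider programs that are only required to handle $\lambda_j=1$.

**Lemma 2.2.** Let $\nu=\min\{k,n\}$. The entries of $H_k$ have transcendence degree at least $\nu n-\nu(\nu-1)/2$. If every steplength is fixed at 1, the same holds with $\nu=\min\{\lfloor k/2\rfloor,n\}$.

**Proof.** It suffices to find a smooth family of real inputs, on which all updates are defined, along which the derivative of $H_k$ has at least this rank at some point. That many entries then range over an open set, and so are algebraically independent.

We take $Z_j=\bar H_{j+1}^{-1}U_j$ throughout, so the column updates change nothing. For the first $k-\nu$ stages we fix $g_0\ne0$, $\lambda_j=1$, and $g_{j+1}=g_j/2$. This leaves a fixed positive definite matrix $H$ and a fixed gradient $g\ne0$. In the remaining $\nu$ stages we supply the data produced by exact line searches on a quadratic with positive definite Hessian $G$. The parameter of the family is $G$. We renumber these stages from 0, so that the final matrix is $H_\nu$.

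We use the standard properties of BFGS with exact line searches on a quadratic (see Nocedal and Wright [2006], Section 6.3). Until a gradient vanishes, the directions are $G$-conjugate, and

$$g_j^Ts_i=0,\qquad H_jGs_i=s_i\qquad(i<j). \tag{2.4}$$

Also $g_j=\pi_j(GH)g$, where $\pi_j$ is a polynomial of degree at most $j$ with $\pi_j(0)=1$. We restrict $G$ to the nonempty open set on which $g,GHg,\dots,(GH)^{n-1}g$ are independent. Then $g_0,\dots,g_{\nu-1}$ are nonzero, and all $\nu$ stages are defined.

Suppose that $G$ and $G'$ give the same $H_\nu$. Both runs start with the same direction $d_0$, and (2.4) gives $Gd_0=H_\nu^{-1}d_0=G'd_0$. So they have the same first steplength, the same $g_1$ and $H_1$, and the same $d_1$. Continuing in this way, $G$ and $G'$ agree on the $\nu$ independent vectors $d_0,\dots,d_{\nu-1}$.

Each level set of $G\mapsto H_\nu$ therefore lies in an affine space of dimension $(n-\nu)(n-\nu+1)/2$. By the constant rank theorem, applied at a point of maximal rank, that rank is at least

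$$\frac{n(n+1)}2-\frac{(n-\nu)(n-\nu+1)}2=\nu n-\frac{\nu(\nu-1)}2 .$$

For unit steplengths we use $k-2\nu$ preliminary stages, and imitate each exact line search by two unit steps. Let $1/t_j$ be the exact steplength at stage $j$. Replacing $G$ by $\sigma G$ leaves the gradients and directions unchanged and multiplies each $t_j$ by $\sigma$. This follows by induction: the matrices $V$ in (2.1) are unchanged, and by (2.4) the terms $s_is_i^T/s_i^Ty_i$ do not contribute to $H_jg_j$. We may therefore restrict $G$ to a nonempty open set on which every $t_j\ne1$.

Suppose that the unit step run has matrix $H_j$ and gradient $cg_j$, with $c\ne0$. Let $c'=(1-t_j)c$. After the first unit step we supply the gradient $c'g_j$. Then $y=t_jH_j^{-1}s$, so the new matrix $H'$ differs from $H_j$ by a multiple of $d_jd_j^T$ and satisfies $H'g_j=-d_j/t_j$. The second unit step is therefore $c's_j$. After it we supply the gradient $c'g_{j+1}$, which gives the pair $(c's_j,c'y_j)$.

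The update does not depend on the common factor $c'$. It also removes the difference between $H'$ and $H_j$, because $V^Td_j=0$. So the run now has matrix $H_{j+1}$ and gradient $c'g_{j+1}$. After $2\nu$ stages it reaches $H_\nu$, and the same rank bound applies. □

**Theorem 2.1.** Suppose that Assumptions 2.1 hold. With $\nu$ as in either case of Lemma 2.2, let

$$D_k=\nu n-\frac{\nu(\nu-1)}2-(4q+7)n .$$

Then

$$M_k\ge D_k/2,\qquad A_k\ge D_k,\qquad M_k+A_k\ge 2D_k. \tag{2.5}$$

**Proof.** Put $x=g_{k+1}$, and let $F$ be the field generated over $\mathbf R$ by all other inputs through stage $k$. The results of earlier stages are in $F$. So Lemma 2.1 applies to stage $k$, with $\Psi=d_{k+1}$.

We drop the subscript $k$. Let $W=I-Z(U^TZ)^{-1}U^T$, with $W=I$ if $q=0$, and let

$$y=x-g,\qquad \theta=\frac{s^TWx}{s^Ty}.$$

The matrix $V$ of the step update satisfies $VWx=Wx-\theta y$. Multiplication by $V^T$ changes a vector by a multiple of $s$, and multiplication by $W^T$ changes it by a vector in the range of $U$. Therefore

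$$-\Psi(x)=H(Wx-\theta y)+\zeta s+Uu$$

for some $\zeta\in F(x)$ and $u\in F(x)^q$. Differentiating gives

$$-\Psi'=(1-\theta)H+R,\qquad R=H(W-I)-Hy\,\nabla\theta^T+s\,\nabla\zeta^T+Uu' .$$

The rank of $R$ is at most $2q+2$, so $R$ is a product of two matrices having $2n(2q+2)$ entries between them. Since $s^Tg\ne0$ in $F$, the function $\theta$ is defined and zero at $x=0$. In particular $1-\theta\neq0$.

It follows that the entries of $H$ lie in the field generated by the entries of $\Psi'$ and $4n(q+1)+1$ further elements. By Lemma 2.2,

$$D\ge \nu n-\frac{\nu(\nu-1)}2-4n(q+1)-1\ge D_k+2n .$$

Now (2.2) gives (2.5). □

For $k\ge n$, or $k\ge2n$ with unit steps, we have $D_k=n^2/2-O((q+1)n)$. This proves that (1.2) is necessary.

The bounds apply to each of these stages separately, so they cannot be avoided by averaging over iterations. The proof also gives away all work that does not involve $g_{k+1}$. The bounds therefore remain valid if unlimited work may be done while the gradient is being evaluated.

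### 2.3 Programs with Tests, and Convex Objectives

A program might test its data, and it only has to be correct on data that an optimization run can produce. We show that neither fact lowers the cost. Fix $0<c_1<1/2$ and $c_1<c_2<1$, and consider the line search conditions

$$f(x_{j+1})\le f(x_j)+c_1g_j^Ts_j,\qquad |g_{j+1}^Ts_j|\le c_2|g_j^Ts_j|. \tag{2.6}$$

For $0<\delta<\lambda_{\min}(B_0)$, let $\mathcal C_\delta$ consist of the functions $\frac12x^TB_0x+\psi(x)$, where $\psi$ is smooth, has compact support, and satisfies $\max\|\nabla^2\psi\|<\delta$. These functions are uniformly convex and have Lipschitz continuous Hessians.

**Theorem 2.2.** Suppose that a program may branch on the signs of computed values. Suppose that it completes each stage correctly, in finitely many steps, on all runs that satisfy (2.6) with $f\in\mathcal C_\delta$. Then for each $k$ there is such a run on which (2.5) holds. This is also true when only unit step runs are considered, with the corresponding $\nu$.

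**Proof.** We first show that the inputs through stage $k$ of these runs contain an open set. We may decrease $\delta$. For fixed $k$, induction on the updates gives $B_j=B_0+O(\delta)$ for $j\le k$, uniformly over $\mathcal C_\delta$. Thus, for small $\delta$, a unit step from a nonstationary iterate satisfies (2.6) strictly.

Take unit steps from a nonstationary point. Whenever the gradient at a new iterate vanishes, add to $f$ a small smooth term that makes it nonzero and is supported away from the earlier iterates. If the term is small enough, $f$ stays in $\mathcal C_\delta$ and the strict inequalities are retained. This gives a run whose iterates $x_0,\dots,x_{k+1}$ are distinct, since $f$ decreases.

Now perturb the inputs of this run slightly. The iterates determined by the new inputs also move slightly. Near each of them, add to $f$ a cutoff function times a quadratic polynomial that corrects the gradient and the $q$ Hessian columns. This is possible because $U_j^TZ_j$ is symmetric. The cutoffs can be fixed, with disjoint supports, and the coefficients of the polynomials tend to zero with the perturbation. So the new function is in $\mathcal C_\delta$, and (2.6) still holds. This gives the open set.

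The program has countably many finite paths through stage $k$. One of them is therefore followed on a subset of positive measure. The rational functions computed along that path agree with the required ones on this subset, and hence agree identically. Theorem 2.1 applies to the path. □

## 3. Multiplying by a Symmetric Matrix

### 3.1 Approaches to Using Symmetry

Let $S$ be symmetric, and suppose that we may prepare it before $x$ is known. To compute $Sx$ in about $n^2$ operations, we can afford only two operations for each pair $S_{ij}=S_{ji}$.

Solomonik and Demmel [2021] form $S_{ij}(x_i+x_j)$, add it to components $i$ and $j$, and then correct the diagonal. Each pair costs one multiplication, which is optimal among bilinear algorithms (Ye and Lim [2018]). But it also costs three additions.

We make the additions serve many pairs at once. Each entry is multiplied by a sum of many components of $x$, and the result is sent to many components of the output. This creates a large number of unwanted terms. We arrange for all of them to fall in a small set of matrix positions, where one sparse product cancels them.

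Aggregating terms and then correcting is familiar from fast matrix multiplication, as in Brockett and Dobkin [1976] and Pan [1980]. The combinatorial ingredient below is a decomposition of a nearly complete graph into induced matchings. Decompositions of this kind were constructed for other purposes by Birk, Linial, and Meshulam [1993] and by Alon, Moitra, and Sudakov [2012].

### 3.2 A Product That Uses Most Entries Once

Let $\ell\ge1$ and $m\ge2$, and put $Q=\{1,\dots,m\}^\ell$ and $r=2^\ell$. A *box* is a subset of $Q$ of the form

$$\{i_1,j_1\}\times\cdots\times\{i_\ell,j_\ell\},\qquad i_t\ne j_t\ \text{ for all } t.$$

Each box has $r$ points, and there are $\binom m2^\ell\le|Q|^2/r$ boxes. If $b$ is in a given box, $\bar b$ denotes the opposite corner of that box.

Call two points of $Q$ *apart* if they differ in every coordinate. Two points that are apart lie in exactly one common box, and are opposite corners of it.

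Let $h=\lceil n/|Q|^2\rceil$ and $N=h|Q|^2$. We pad $S$ and $x$ with zeros to order $N$, and index them by triples

$$(a,b,c)\in\{1,\dots,h\}\times Q\times Q.$$

The matrix position with row $(a_1,b_1,c_1)$ and column $(a_2,b_2,c_2)$ is *regular* if $a_1\ne a_2$, the points $b_1,b_2$ are apart, and the points $c_1,c_2$ are apart. The number of irregular positions is at most

$$\Bigl(\frac1h+\frac{2\ell}m\Bigr)N^2. \tag{3.1}$$

A *cell* is a quadruple $(a,a',\beta,\gamma)$, where $a<a'$ and $\beta,\gamma$ are boxes. There are at most $N^2/(2r^2)$ cells. To each cell we associate the $r\times r$ matrix

$$K(b,c)=S_{(a,b,c),\,(a',\bar b,\bar c)},\qquad b\in\beta,\ c\in\gamma. \tag{3.2}$$

The first three steps of Algorithm 3.1 compute a linear function of $x$, whose matrix we call $\tilde S$. The preparation consists of computing $C=S-\tilde S$.

---

**Algorithm 3.1 -- Product of a Prepared Symmetric Matrix and a Vector**

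{ 1. sum the input over boxes }

for all $a$, all boxes $\beta$, and all $c\in Q$: $\quad X(a,\beta,c):=\sum_{b\in\beta}x(a,b,c)$

{ 2. perform one small product for each cell }

set all $Y(a,b,\gamma):=0$

for each cell $(a,a',\beta,\gamma)$:

$\qquad v(c):=X(a,\beta,c)+X(a',\beta,\bar c)$ for $c\in\gamma$

$\qquad t:=Kv$

$\qquad$ add $t(b)$ to $Y(a,b,\gamma)$ and to $Y(a',\bar b,\gamma)$ for $b\in\beta$

{ 3. distribute the results }

for all $(a,b,c)$: $\quad z(a,b,c):=\sum_{\gamma\ni c}Y(a,b,\gamma)$

{ 4. correct }

return $z+Cx$

---

The output is $Sx$ by the definition of $C$. The algorithm is efficient because $C$ is sparse.

**Lemma 3.1.** If $S$ is symmetric, then $C$ vanishes at every regular position.

**Proof.** For a given cell, let $\xi_b$ and $\eta_c$ be the indicator vectors of

$$(\{a\}\times\{b\}\times\gamma)\cup(\{a'\}\times\{\bar b\}\times\gamma)
\quad\text{and}\quad
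(\{a\}\times\beta\times\{c\})\cup(\{a'\}\times\beta\times\{\bar c\}),$$

respectively. Then $v(c)=\eta_c^Tx$, and $t(b)$ contributes $t(b)\xi_b$ to $z$. Hence

$$\tilde S=\sum_{\text{cells}}\ \sum_{b\in\beta,\ c\in\gamma}K(b,c)\,\xi_b\eta_c^T. \tag{3.3}$$

Consider a regular position with row $i=(a_1,b_1,c_1)$ and column $j=(a_2,b_2,c_2)$. A cell can contribute to it only if $\{a,a'\}=\{a_1,a_2\}$, $b_1,b_2\in\beta$, and $c_1,c_2\in\gamma$. Exactly one cell meets these conditions. In that cell $b_2=\bar b_1$ and $c_2=\bar c_1$.

Suppose that $a_1=a$. Then $\xi_b(i)=1$ exactly when $b=b_1$. Also $\eta_c(j)=1$ exactly when $\bar c=c_2$, that is, when $c=c_1$. So $\tilde S_{ij}=K(b_1,c_1)=S_{ij}$.

Suppose instead that $a_1=a'$. Then $\xi_b(i)=1$ exactly when $\bar b=b_1$, that is, when $b=b_2$. Also $\eta_c(j)=1$ exactly when $c=c_2$. So $\tilde S_{ij}=K(b_2,c_2)=S_{ji}=S_{ij}$. □

### 3.3 Operation Counts

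For $n\ge16$ we choose

$$\ell=\Bigl\lfloor\tfrac12\sqrt{\log_2n}\Bigr\rfloor,\qquad m=r=2^\ell,\qquad \epsilon_n=\ell\,2^{-\ell}. \tag{3.4}$$

Then $\epsilon_n\to0$, although more slowly than any negative power of $n$.

**Theorem 3.1.** Let $0\le\rho\le1$. Any real symmetric matrix $S$ of order $n$ can be prepared in $n^{2+o(1)}$ operations so that each subsequent product $Sx$ takes at most

$$\Bigl(\frac12-\frac\rho4+O(\epsilon_n)\Bigr)n^2\ \text{ multiplications and }\ \Bigl(\frac12+\frac\rho4+O(\epsilon_n)\Bigr)n^2\ \text{ additions.} \tag{3.5}$$

No divisions are used.

**Proof.** By (3.4), $|Q|=2^{\ell^2}\le n^{1/4}$. Hence $h\ge\sqrt n$ and $N\le n+\sqrt n$.

Each of the tables $X$ and $Y$ has at most $h|Q|^3/r=N|Q|/r$ entries. So steps 1 and 3 take at most $2N|Q|=O(n^{5/4})$ additions. By Lemma 3.1 and (3.1), step 4 takes $O(\epsilon_nn^2)$ operations. Apart from the product $Kv$, step 2 takes $3r$ additions per cell, which is $O(n^2/r)$ in all.

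The ordinary evaluation of $Kv$ takes $r^2$ multiplications and fewer than $r^2$ additions. Since $r$ is even, we may instead number the rows and columns of $K$ and use the identity of Winograd [1968],

$$(Kv)_i=\sum_{j=1}^{r/2}(K_{i,2j-1}+v_{2j})(K_{i,2j}+v_{2j-1})-\sum_{j=1}^{r/2}K_{i,2j-1}K_{i,2j}-\sum_{j=1}^{r/2}v_{2j-1}v_{2j}. \tag{3.6}$$

The second sum is computed during the preparation, and the third is shared by all rows. So (3.6) takes $r^2/2+O(r)$ multiplications and $3r^2/2+O(r)$ additions. We use it in a fraction $\rho$ of the cells, rounded to a whole number, and use the ordinary evaluation in the rest. Since there are at most $N^2/(2r^2)$ cells, (3.5) follows.

Finally, (3.3) has at most $N^2/2$ terms, each affecting $4r^2$ positions. Thus $C$ can be formed in $O(n^2r^2)=n^{2+o(1)}$ additions. The constants in (3.6) take $O(n^2)$ further operations. □

These counts are asymptotically optimal for the product itself. Lemma 2.1 with $\Psi=Sx$ and $D=n(n+1)/2$ gives the conditions (1.2), and in particular a total of at least $n^2-n$ operations. For an unsymmetric matrix the same lemma gives $2n^2-2n$. So for a prepared matrix, symmetry asymptotically halves the arithmetic that is required.

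Some saving appears at moderate sizes. Take $n=1000$, $\ell=1$, and $m=h=10$, with ordinary products in the cells. There are $45^3=91{,}125$ cells, each costing 12 operations, and 271,000 irregular positions, each costing 2. Steps 1 and 3 take 12,500 additions. The total is 1,648,000 operations, against 1,999,000 for the ordinary product.

## 4. Implementations That Attain the Bounds

The matrix $H_k$ changes at every iteration, and we cannot afford to form it or prepare it that often. Instead we keep an older matrix in prepared form, and apply the recent updates by the recursion of Nocedal [1980]. Meanwhile a newer matrix is assembled by fast matrix multiplication. Postponing low rank updates in this way is standard in dynamic matrix algorithms (see, for example, Sankowski [2004]). Byrd, Nocedal, and Schnabel [1994] give compact formulas for a sequence of BFGS updates.

We use the theorem of Coppersmith and Winograd [1990] that two real matrices of order $w$ can be multiplied in $O(w^\omega)$ operations with $\omega=2.38$.

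**Lemma 4.1.** Let $T$ be a power of two with $T(q+1)\le2n$. Suppose we are given $H_j$, and the matrices $U$, $Z$, and $(U^TZ)^{-1}$ for every update in stages $j,\dots,j+T-1$. Then $H_{j+T}$ can be formed in $O(n^\omega)$ operations.

**Proof.** Say that a map $H\mapsto V^THV+E$ has width $w$ if it is stored as $V=I-XY^T$ and $E=PR^T$, where $X,Y,P,R$ are $n\times w$. An update (2.1) with $w$ columns has width $w$, with

$$X=Z(U^TZ)^{-1},\qquad P=U(U^TZ)^{-1},\qquad Y=R=U.$$

Applying one such map and then a second gives the map with

$$V=V_1V_2=I-X_1Y_1^T-(V_1X_2)Y_2^T,\qquad E=(V_2^TP_1)(V_2^TR_1)^T+P_2R_2^T.$$

So widths add under composition. If the resulting width is $w\le2n$, the new factors require a bounded number of matrix products with one dimension equal to $n$ and the other two at most $w$. Cutting them into square blocks gives a cost of $O(nw^{\omega-1})$. The same bound covers the factors of a single update.

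We form the $T$ maps of width $q+1$ that belong to single stages, and compose them in a balanced binary tree. A level of width $w$ has $T(q+1)/w\le2n/w$ maps, so it costs $O(n^2w^{\omega-2})$. These costs increase geometrically, and their sum is $O(n^\omega)$. Applying the final map to $H_j$ costs another $O(n^\omega)$. □

**Theorem 4.1.** Let $0\le q\le n^{3/5}$ and $0\le\rho\le1$. There is an implementation with setup cost $n^{2+o(1)}$ in which every stage meets the bounds (3.5), with constants independent of $k$ and $q$. It never divides by zero on data for which all $s_k^Ty_k$ are positive and all $U_k^TZ_k$ are positive definite.

**Proof.** Let $T$ be the largest power of two not exceeding $n^{0.39}$. Then $T(q+1)\le2n^{0.99}$. Block $i$ consists of stages $iT,\dots,(i+1)T-1$. The setup computes $d_0$ and prepares $H_0$ as in Theorem 3.1. We arrange that throughout block $i$ a prepared copy of $H_j$ is available, where $j=\max\{0,(i-1)T\}$.

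A stage $k$ of block $i$ first computes $s_k$, $y_k$, $1/s_k^Ty_k$, and $(U_k^TZ_k)^{-1}$. Using elimination without pivoting, this takes $O(n+q^3)=O(n^{1.8})$ operations. These are the only divisions, and the divisors are positive on the stated data.

Next the stage computes $H_{k+1}g_{k+1}$. For an update with $w$ columns, the formula

$$\Phi(H;U,Z)\,x=V^T\bigl(H(Vx)\bigr)+U(U^TZ)^{-1}U^Tx$$

requires one product with $H$ and $O(nw)$ other operations. We apply it recursively through the at most $2T$ stages that separate $H_{k+1}$ from $H_j$. This leaves a single product with $H_j$, whose cost is (3.5), and $O(nT(q+1))=O(n^{1.99})$ other operations.

During block $i\ge1$ we also form $H_{iT}$ from $H_{(i-1)T}$, and prepare it for use in block $i+1$. All the data for this task are known when block $i$ begins. By Lemma 4.1 and Theorem 3.1, it takes $O(n^{2.38})$ operations. We divide them equally among the $T$ stages of the block, which adds $O(n^{1.99})$ to each.

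Since $n^{1.99}=O(\epsilon_nn^2)$, the theorem follows. □

**Proof of Theorem 1.1.** Necessity follows from Theorem 2.1. Conversely, suppose that (1.2) holds. If $\mu\ge1/2$, use Theorem 4.1 with $\rho=0$. Otherwise use $\rho=2-4\mu$, which lies in $(0,1]$ and gives the coefficients $\mu$ and $1-\mu\le\alpha$. □

For the BFGS method itself, the algorithm of Strassen [1969] is sufficient. With $q=0$, $\omega=\log_27$, and $T$ near $n^{0.9}$, the work outside the single symmetric product is $O(n^{1.91})$ per stage.

BSS also estimate the time for these calculations on $p\le n$ processors. If communication is not charged, its optimal value follows as well.

**Corollary 4.1.** Let $q\le n^{3/5}$, and suppose that each of $p\le n$ processors performs one operation per time step, with free access to all stored values. Then every stage can be completed in at most $(1+o(1))n^2/p$ steps. Under Assumptions 2.1, every stage $k\ge n$ requires at least $(1-o(1))n^2/p$ steps.

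**Proof.** The lower bound follows from Theorem 2.1. For the upper bound, use Theorem 4.1 with all sums evaluated by balanced trees. The longest chain of dependent operations has length $O(\log n)$ in Algorithm 3.1, $O(q)$ in the elimination, and $O(T\log n)$ in the recursion. It has length $O(\log^2n)$ in the formation and preparation of $H_{iT}$, since recursive fast matrix multiplication has logarithmic depth.

Each stage therefore has depth $o(n)$. Executing it level by level, as in Brent [1974], takes at most $(M_k+A_k)/p+o(n)$ steps. □

## 5. Summary and Directions for Future Research

In Section 2 we showed that, from iteration $n$ on, each BFGS direction depends on about $n^2/2$ independent parameters, and that each parameter costs two operations. In Section 3 we constructed a symmetric matrix-vector product that spends asymptotically no more than this. In Section 4 we showed that the updates, including those for up to $n^{3/5}$ Hessian columns, can be absorbed in the lower order terms. Together these results determine all attainable pairs of leading coefficients.

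The results concern exact arithmetic and large $n$. We have not analyzed rounding errors or communication, and we do not claim that the implementation of Section 4 is faster in practice than the one recommended by BSS. Algorithm 3.1 lowers the operation count at moderate sizes, so it may be worth testing when one dense symmetric matrix is applied many times.

Several questions remain. One is the optimal constant in the early iterations, when $H_0=I$, $q=0$, and $1\ll k\ll n$. There Theorem 2.1 gives about $2kn$ operations, which we can match only to within a constant factor. A second is the true size of the lower order term in Theorem 3.1. A third is how large $q$ can be before the Hessian columns change the leading term.
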